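# Solving the K-Service Stochastic Bin Packing Problem Exactly: A Polynomial Algorithm and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the exact complexity of container scheduling under Gaussian chance constraints. A cluster runs $K$ services, each with many statistically identical containers, and all numbers are written in binary. Yan et al. (KDD 2022) formulated this problem, introduced the objective *Used Capacity at Confidence* (UCaC), and expected a small $K$ to make it tractable. For deterministic sizes, tractability is a theorem of Goemans and Rothvoss. However, their proof requires convexity, which risk pooling destroys. First, we prove that in every UCaC-optimal placement, identical machines have only $K^{O(K)}$ distinct variances, however large the cluster is. Second, we use this structure to minimize UCaC, or the number of machines, exactly in time $f(K)L^{2^{O(K\log K)}}$, where $L$ is the input length. Third, we show that the exponent must be $2^{\Omega(K)}$ under the Exponential Time Hypothesis. Deterministic bin packing is fixed-parameter tractable in $K$, whereas a single random service makes the problem W[1]-hard.

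## 1 Introduction

Cloud platforms overcommit their machines because containers rarely peak together. The usual model is the *Stochastic Bin Packing Problem* (SBPP) [2]. Container usages are independent Gaussian variables, and each machine must stay within its capacity with a prescribed probability.

Yan et al. [1] observed that the containers of a first-party cloud come from few services. They formulated the *$K$-service SBPP*, whose input is one distribution and one count per service. They proposed UCaC as an objective that also makes sense on nonempty machines, and they solved the model by generating patterns and combining them in a cutting stock problem (CSP). Their pattern set need not contain an optimal placement, and their solver has no polynomial time bound. This leaves open whether having few services makes the problem tractable.

For deterministic sizes it does. Goemans and Rothvoss [3] gave a polynomial algorithm for every fixed $K$, and Koana and Kumabe [4] recently obtained running time $f(K)L^{O(1)}$. In that setting the feasible patterns are the integer points of a polytope, so patterns can be averaged.

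Averaging fails under a chance constraint. For example, $(2,0)$ and $(0,4)$ satisfy $x_1+\sqrt{x_2}\le 2$, but their midpoint does not. To our knowledge, no polynomial algorithm was known even for two Gaussian services. Dynamic programming is polynomial in the number of containers, which can be exponential in $L$.

We make three contributions.

- **Bound the number of variance levels.** We replace averaging by an exchange that concentrates variance on one machine. It shows that a UCaC-optimal placement on identical machines has $K^{O(K)}$ distinct machine variances (Theorem 3).

- **Solve the problem exactly for every fixed $K$.** Neither capacity nor confidence is relaxed. The algorithm also allows a fixed number of deterministic resources and a fixed number of initial machine layouts (Theorem 1).

- **Prove a nearly matching lower bound.** The problem is W[1]-hard in $K$, and under the Exponential Time Hypothesis (ETH) the degree of the polynomial must be exponential in $K$ (Theorem 2). Dropping independence, or the bound on the number of layouts, gives NP-hardness for a fixed $K$ (Proposition 13).

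## 2 Preliminaries

### 2.1 Chance Constraints and UCaC

A container of service $j\in[K]$ has usage $\mathcal N(\mu_j,\sigma_j^2)$, independently of all other containers. For a confidence level $\alpha\in[1/2,1)$, put $b_j=\Phi^{-1}(\alpha)^2\sigma_j^2$. A *pattern* $x\in\mathbb Z_{\ge0}^K$ counts the containers on one machine. The $\alpha$-quantile of its usage is its UCaC,
$$U(x)=\mu\cdot x+\sqrt{b\cdot x}.$$
The chance constraint for capacity $V$ is $U(x)\le V$. We call $b\cdot x$ the *variance* of $x$.

We take $\mu$, $b$ and the capacities to be nonnegative rationals. After a change of units they are integers. Throughout, $f$ denotes a computable function that may change from one use to the next.

### 2.2 Tools from Integer Programming

We use three published results. The *width* of a compact set $C$ in direction $c$ is $\max_C c\cdot x-\min_C c\cdot x$.

**(T1) Flatness** (Khinchine; see [5]). There is a computable positive integer $\omega(n)$ with the following property. Every nonempty compact convex set in $\mathbb R^k$, $1\le k\le n$, that has no integer point has width at most $\omega(n)$ in some nonzero integer direction.

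**(T2) Semialgebraic sets** [6, 7]. Let $Y\subseteq\mathbb R^k$ be defined by a first-order formula over the reals. Suppose it has at most $t$ variables and at most $t$ polynomials, of degree at most two and with $l$-bit integer coefficients. Emptiness of $Y$ can be decided in time $f(t)l^{O(1)}$. If $Y$ is convex, then in the same time one can find an integer point of $Y$ of length at most $f(t)l$, or decide that $Y$ has no integer point.

**(T3) Integer cones** [3, Structure Theorem]. Let $P\subseteq\mathbb R^n$ be a polytope given by $r$ inequalities with $l$-bit integer coefficients. In time $(rnl)^{O(n)}$ one can compute a set $X\subseteq P\cap\mathbb Z^n$ with the following property. Every sum of integer points of $P$ can be rewritten as such a sum that uses at most $4^n$ distinct points of $X$ and at most $4^n$ further summands.

## 3 Problem Formulation

### 3.1 Empty and Nonempty Machines

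An instance consists of $\mu$, $b$, a demand $m\in\mathbb Z_{\ge0}^K$, and $H$ machine *classes*. Class $h$ has $N_h$ machines, a capacity $V_h$, and a polytope $P_h$. This polytope is given by at most $J$ integer inequalities, which include $0\le x\le m$ and $\mu\cdot x\le V_h$.

Further inequalities can express memory limits. They can also express an initial layout $x\ge z_h$, in which case $m$ includes the containers already placed. We write $N=\sum_hN_h$ and let $L$ be the binary length of the instance.

A pattern $x$ is *feasible* for class $h$ if $x\in P_h$ and $U(x)\le V_h$. Within $P_h$, the latter condition is equivalent to
$$s_h(x):=(V_h-\mu\cdot x)^2-b\cdot x\ge0. \tag{1}$$
The function $s_h$ is convex, so (1) removes a convex set from $P_h$.

A *placement* gives each machine a feasible pattern so that the patterns sum to $m$. Its UCaC is the sum of $U$ over the machines. A placement is *optimal* if its UCaC is minimum. We output placements as lists of patterns with multiplicities.

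An instance is *basic* if it has one class and only the $2K+1$ mandatory inequalities. This is the $K$-service SBPP on $N$ identical empty machines.

### 3.2 Main Results

**Theorem 1 (Exact Algorithm).** *One can compute an optimal placement, or decide that no placement exists, in time $f(H,J)\,L^{H\cdot J^{O(J)}}$. For basic instances the time is $f(K)\,L^{2^{O(K\log K)}}$.*

If the empty machines form one class, binary search on its size also minimizes the number of used machines within the same bound.

**Theorem 2 (Lower Bound).** *Consider deciding whether a basic instance has a placement, when only one service has nonzero variance.*

*(a) This problem is W[1]-hard with parameter $K$.*

*(b) Under ETH there is a constant $c>0$ such that, for every sufficiently large fixed $K$, it cannot be solved in time $O(L^{2^{cK}})$.*

## 4 Structure of Optimal Placements

### 4.1 Variance Levels

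A *level* of a placement is a maximal set of machines with the same class and the same variance. Put
$$d=J+2,\qquad R=4(2d+1)(18d^3)^d.$$

**Theorem 3 (Bounded Number of Levels).** *In every optimal placement, each class has fewer than $R$ levels.*

The proof uses the following lemma, which is proved in Appendix A.

**Lemma 4.** *Let $T$ be a finite set with $|T|\ge R$. Let $w:T\to\mathbb R$ be injective, and let $y_1,\dots,y_d:T\to[0,\infty)$. Then there are $c\in T$ and $A\subseteq T$ such that, with $\delta_a=w(a)-w(c)$,*
$$\sum_{a\in A}y_j(a)\ge(|A|-1)\,y_j(c)\quad\text{for all }j, \tag{2}$$
$$\Big(\sum_{a\in A}\delta_a\Big)^2>\sum_{a\in A}\delta_a^2. \tag{3}$$

*Proof of Theorem 3.* Suppose class $h$ has at least $R$ levels. Let $T$ contain one pattern from each, and put $w(x)=\sqrt{b\cdot x}$. Apply Lemma 4 to the following $d$ nonnegative functions: the slacks of the $J$ inequalities of $P_h$, the function $w$, and the function $V_h-U$. Define
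$$x'=\sum_{a\in A}a-(|A|-1)c,\qquad \bar w=w(c)+\sum_{a\in A}\delta_a.$$

The point $x'$ is an integer affine combination of patterns. Inequality (2) for the slacks gives $x'\in P_h$, and (2) for $w$ gives $\bar w\ge0$. By (3),
$$b\cdot x'=w(c)^2+2w(c)\sum_a\delta_a+\sum_a\delta_a^2<\bar w^2.$$
Hence $w(x')<\bar w$, and therefore
$$U(x')<\sum_{a\in A}U(a)-(|A|-1)U(c)\le V_h.$$
The last step is (2) for $V_h-U$.

Replace the patterns of $A$, each on one machine, by $x'$ and $|A|-1$ copies of $c$. The result is a placement with smaller UCaC, a contradiction. ∎

### 4.2 Rigid Patterns

**Definition.** A feasible pattern $p$ of a class is *rigid* if there is no integer vector $e$ with $b\cdot e\ne0$ such that $p+e$ and $p-e$ are both feasible for that class.

**Lemma 5.** *In an optimal placement, a level with more than $2^K$ machines has the variance of a rigid pattern of its class.*

*Proof.* Two machines of the level have patterns $x\equiv x'\pmod 2$. Their midpoint $p$ is integral, lies in $P_h$, and has the same variance. Thus $2U(p)=U(x)+U(x')$, and $p$ is feasible.

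If $p$ were not rigid, we could replace $x,x'$ by $p\pm e$. By strict concavity of the square root, this would lower the UCaC. ∎

## 5 Methodology

Like the solver in [1], our algorithm first generates patterns and then solves a CSP. Here the patterns come from the variances of rigid patterns, and the CSP keeps a bounded number of unrestricted machines. Both steps use the same decomposition.

### 5.1 Cells and Wide Subspaces

Consider a system $g_1(x),\dots,g_r(x)\ge0$ in $n$ variables, of binary length $l$. Assume that each $g_i$ is a convex polynomial of degree at most two with integer coefficients. Assume also that the system includes upper and lower bounds on every variable. Let $S$ be its set of real solutions.

A *cell* is obtained by requiring, for each $i$, either $g_i(x)=0$ or $(5/4)^{t_i}\le g_i(x)\le(5/4)^{t_i+1}$ for an integer $t_i\ge0$. Cells are compact subsets of $S$. At integer points of $S$, each $g_i$ is an integer of size $2^{O(l)}$. So an explicit list of $O(l)^r$ cells covers $S\cap\mathbb Z^n$. Any two points $x,z$ of one cell satisfy
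$$|g_i(z)-g_i(x)|\le g_i(x)/4. \tag{4}$$

Let $A$ be an affine subspace spanned by integer points. Choose affine coordinates on $A$ in which $A\cap\mathbb Z^n$ becomes $\mathbb Z^k$. A cell $Z$ is *wide in $A$* if $Z\cap A$ is nonempty and has width greater than $3\omega(n)$ in every nonzero integer direction. For $k=0$ the width condition is vacuous. By (T1):

**(W)** If $Z$ is wide in $A$ and $|\lambda|\ge1/3$, then every translate of $\lambda\operatorname{conv}(Z\cap A)$ that lies in $A$ contains an integer point.

**Lemma 6.** *For a cell $Z$, one can list in time $f(n,r)l^{O(1)}$ at most $f(n)$ subspaces that cover $Z\cap\mathbb Z^n$ and in each of which $Z$ is wide.*

The proof is a recursion on flat directions, as in Lenstra [8], and is given in Appendix B. Its first use is the following subroutine.

**Lemma 7.** *A linear function with $l$-bit integer coefficients can be minimized over $S\cap\mathbb Z^n$ in time $f(n,r)\,l^{r+O(1)}$.*

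*Proof.* Apply Lemma 6 to every cell. If all lists are empty, then $S$ has no integer point.

Otherwise some $Z$ is wide in some $A$. Fix $x\in Z\cap A$ and put $C=\operatorname{conv}(Z\cap A)$. For $y\in C$, convexity and (4) give $g_i(y)\le\frac54g_i(x)$. By convexity again,
$$g_i(2x-y)\ge2g_i(x)-g_i(y)\ge0.$$
Thus $2x-C\subseteq S\cap A$, and $S$ has an integer point by (W).

This decides feasibility. Binary search on the objective, and then on the bounds of the variables, finds a minimizer. ∎

### 5.2 Pattern Generation

**Lemma 8.** *For each class $h$, one can compute in time $f(J)L^{O(J)}$ a set of nonnegative integers that contains the variance of every rigid pattern.*

*Proof.* Use the system formed by the slacks of $P_h$ and by $s=s_h$. For every cell $Z$ and every subspace $A$ listed by Lemma 6, record the value of $b\cdot x$ if it is constant on $A$.

Every feasible pattern $p$ lies in some such $Z\cap A$. It suffices to show that $p$ is not rigid when $b\cdot x$ is nonconstant on $A$.

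Put $C=\operatorname{conv}(Z\cap A)-p$. Let $\rho=\max_{e\in C}|\mu\cdot e|$, attained at $e_0$. There is a linear function $\varphi$ such that
$$s(p+e)=s(p)+\varphi(e)+(\mu\cdot e)^2.$$
By (4), every $e\in(Z\cap A)-p$ satisfies
$$|\varphi(e)|\le s(p)/4+\rho^2,\qquad |g(p+e)-g(p)|\le g(p)/4$$
for each slack $g$ of $P_h$. Both bounds extend to $C$ by convexity.

Now let $C'=3e_0+C$. Every $e\in C'$ satisfies
$$|\varphi(e)|\le s(p)+4\rho^2,\qquad |\mu\cdot e|\ge2\rho,\qquad |g(p\pm e)-g(p)|\le g(p).$$
Hence $s(p\pm e)\ge0$ and $p\pm e\in P_h$.

It remains to find an integer $e\in C'$ with $b\cdot e\ne0$. In the coordinates of $A$, the vector $b$ gives a nonzero integer direction. So $b\cdot e$ is nonconstant on $C'$, by wideness. Let $e_1$ maximize $|b\cdot e|$ on $C'$, and put $C''=\frac23e_1+\frac13C'\subseteq C'$. On $C''$ we have $|b\cdot e|\ge|b\cdot e_1|/3>0$. By (W), $p+C''$ contains an integer point. Thus $p$ is not rigid. ∎

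Fixing the variance makes the chance constraint linear. The feasible patterns of class $h$ with variance $v$ are exactly the integer points of
$$P_{h,v}=\{x\in P_h:\ b\cdot x=v,\ \ \mu\cdot x\le V_h-\lceil\sqrt v\,\rceil\}.$$
For every $v$ from Lemma 8, apply (T3) to $P_{h,v}\times\{1\}$. Let $X_h$ be the union of the resulting sets, with the last coordinate dropped. It is computed in time $f(J)L^{O(J)}$. Put $F=4^{K+1}R$.

**Proposition 9.** *If a placement exists, then some optimal placement has the following form. In each class $h$, at most $F$ machines are "free", and the others use at most $F$ distinct patterns, all from $X_h$.*

*Proof.* Take an optimal placement. In every level with at most $2^K$ machines, declare all machines free.

By Lemmas 5 and 8, every other level has a listed variance $v$. Rewrite the sum of its vectors $(x,1)$ using (T3), and declare the further summands free. The last coordinate preserves the number of machines. The total pattern and the variance of each machine are unchanged, so the UCaC is unchanged.

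Each level now contributes at most $4^{K+1}$ free machines and at most $4^{K+1}$ patterns of $X_h$. Theorem 3 completes the proof. ∎

### 5.3 Solving the CSP

Fix subsets $Y_h\subseteq X_h$ with $|Y_h|\le F$ and numbers $n_h\le F$ of free machines. Put
$$\Delta=1+2\sum_hN_hV_h,\qquad Q=(N+1)\,\Delta^{2^{4HF}}.$$
Consider the following integer program, where $p\in Y_h$ and $i\in[n_h]$:
$$
\begin{aligned}
\min\ \ &\sum_{h,p}\big\lceil Q\sqrt{b\cdot p}\,\big\rceil\lambda_{hp}+\sum_{h,i}w_{hi}\\
\text{s.t.}\ \ &\sum_{h,p}\lambda_{hp}\,p+\sum_{h,i}x_{hi}=m,\\
&n_h+\sum_p\lambda_{hp}=N_h,\qquad 0\le\lambda_{hp}\le N_h,\\
&x_{hi}\in P_h,\qquad s_h(x_{hi})\ge0,\\
&w_{hi}^2-Q^2\,b\cdot x_{hi}\ge0,\qquad 0\le w_{hi}\le QV_h.
\end{aligned}\tag{5}
$$

**Algorithm 1 (Exact CSP Algorithm).**

1. Compute the pattern sets $X_h$.
2. Solve (5) by Lemma 7 for every choice of $(Y_h,n_h)_{h\in[H]}$.
3. Return the placement with the least objective value. If no program is feasible, report that no placement exists.

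*Proof of Theorem 1.* Write each equation in (5) as two inequalities. Every constraint then says that a convex polynomial of degree at most two is nonnegative, so Lemma 7 applies. Every solution of (5) gives a placement. By Proposition 9, some choice includes an optimal placement whenever one exists.

The UCaC of a placement is $\mu\cdot m+\tau$, where $\tau$ is the sum of $\sqrt{b\cdot x}$ over its machines. With the best choice of the $w_{hi}$, its objective in (5) lies in $[Q\tau,Q\tau+N]$.

Take two placements that arise from (5), possibly under different choices. Their difference $\tau-\tau'$ is an integer combination of at most $4HF$ square roots of nonnegative integers. It is therefore an algebraic integer of degree at most $2^{4HF}$, and its conjugates have absolute value at most $\Delta$. If it is nonzero, its norm has absolute value at least 1, which gives $Q|\tau-\tau'|\ge N+1$. So the least objective value belongs to an exactly optimal placement.

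There are $f(H,J)L^{O(HFJ)}$ choices. Each program has $O(HFJ)$ variables and constraints, and length at most $f(H,J)L$. Since $F=J^{O(J)}$, Lemma 7 gives the stated time. ∎

## 6 Lower Bounds

### 6.1 From Machine Classes to Identical Machines

**Lemma 10.** *Any instance can be transformed in polynomial time into a basic instance with at most $K+H+HJ+1$ services, so that one has a placement if and only if the other does. Old services keep their variances, and new services have variance zero. The same holds if $\sqrt{b\cdot x}$ is replaced by any nonnegative function of the counts of the old services.*

The proof is in Appendix C. It lets us describe hard instances using classes.

We give each class its own nonnegative integer *variables*. A variable is a service that may be held only by that class and by one extra machine, the *controller*. Its mean and variance are zero unless stated otherwise.

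Every demand equals a number $m_0$ that exceeds all totals in the intended solutions. The controller has capacity $\lceil U(m)\rceil$ and holds all remaining containers. Its inequalities can therefore impose linear conditions on the totals of the variables.

### 6.2 A Selection Gadget

Let $a_1,\dots,a_n\in\{0,\dots,W-1\}$. Put $B=4W$ and $D=B^2-1$. The Pell equation $\xi^2-D\eta^2=1$ has fundamental solution $(B,1)$. Its positive solutions are therefore given by
$$\xi_j+\eta_j\sqrt D=(B+\sqrt D)^j,\qquad j\ge1.$$
Define
$$\Gamma=\prod_{j=1}^n(\xi_j-1),\qquad\lambda_j=\frac{\Gamma}{\xi_j-1}.$$
These numbers have length polynomial in $n$ and $\log W$. Since $\xi_{j+1}\ge B\xi_j$, we have $\lambda_j\ge B\lambda_{j+1}$.

Call a triple $(z,x,y)$ of nonnegative integers *admissible* if
$$z\le1,\qquad z\le y\le\eta_nz,\qquad x\le\xi_nz,\qquad\eta_nx\ge\xi_ny.$$

**Lemma 11.** *The sums $(\bar z,\bar x,\bar y)$ of admissible triples that satisfy*
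$$\bar x-\bar z=\Gamma,\qquad\Gamma(\bar x+\bar z)\le D\bar y^2 \tag{6}$$
*are exactly the vectors $\lambda_j(1,\xi_j,\eta_j)$ with $j\in[n]$.*

*Proof.* The ratio $\xi_j/\eta_j=(D+\eta_j^{-2})^{1/2}$ decreases with $j$. So $(1,\xi_j,\eta_j)$ is admissible for $j\le n$. The sum of $\lambda_j$ copies satisfies (6), with equality throughout.

Conversely, a nonzero admissible triple has $z=1$, $y\ge1$ and $x/y>\sqrt D$. By integrality, $x^2\ge1+Dy^2$, that is, $x\ge\|(z,\sqrt D\,y)\|_2$. The triangle inequality gives $\bar x^2\ge\bar z^2+D\bar y^2$, while (6) gives the reverse inequality.

Hence all nonzero summands solve the Pell equation, and their vectors $(1,\sqrt D\,y)$ are parallel. There is at least one such summand because $\Gamma>0$. They all equal the same $(1,\xi_j,\eta_j)$ with $j\le n$. Finally, $\bar x-\bar z=\Gamma$ gives $\bar z=\lambda_j$. ∎

The next lemma recovers $a_j$ from $\lambda_j$.

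**Lemma 12.** *One can compute in polynomial time a rational $\theta\in[0,1]$ such that, for every $j$, the fractional part of $\theta\lambda_j$ lies in $[a_j/W,(a_j+\frac12)/W]$.*

*Proof.* Start with $I_{n+1}=[0,1]$. For $j=n,\dots,1$, choose an integer $t$ with $[t/\lambda_j,(t+1)/\lambda_j]\subseteq I_{j+1}$, and put
$$I_j=\frac1{\lambda_j}\Big[t+\frac{a_j}W,\ t+\frac{a_j+1/2}W\Big].$$
For $j=n$ take $t=0$. For $j<n$ such a $t$ exists because $I_{j+1}$ has length $1/(2W\lambda_{j+1})\ge2/\lambda_j$. Let $\theta$ be the left endpoint of $I_1$. ∎

### 6.3 The Reduction

*Proof of Theorem 2.* We reduce from the following form of $k$-SUM. Given $a_1,\dots,a_n\in\{0,\dots,W-1\}$, a target $T<kW$, and $k=2^\kappa$, decide whether $k$ of the numbers, with repetition allowed, sum to $T$.

Besides the controller, we use two classes.

**Selectors.** There are $k\Gamma$ selectors. Each has variables $(z,x,y)$, constrained to be admissible.

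**Checkers.** There are $k$ checkers, each of capacity $2D\Gamma$. A checker has variables $\bar z,\bar x,\bar y\le2\Gamma$, $g\le W-1$, $\nu$, $u$ and $v$. The service $u$ has mean 1, and the service $v$ has variance 1. The linear constraints are
$$\bar x-\bar z=\Gamma,\qquad u=2D\Gamma-D\bar y,\qquad v=D\Gamma(\bar x+\bar z),$$
$$g\le W(\theta\bar z-\nu)\le g+\tfrac12.$$
The chance constraint $u+\sqrt v\le2D\Gamma$ is then the inequality in (6). If $\bar z=\lambda_j$, Lemma 12 shows that the last line has the unique solution $\nu=\lfloor\theta\lambda_j\rfloor$, $g=a_j$.

**Addresses.** We now connect each checker to its own group of selectors, using only $O(\kappa+1)$ variables. Put $G=k\Gamma\xi_n+1$. Every selector and every checker has bits $\beta_0,\dots,\beta_{\kappa-1}$, which define its *address* $i=\sum_t\beta_t2^t$. It also has variables $o_0,\dots,o_\kappa$.

Set $o_0=z+Gx+G^2y$ on a selector, and $o_0=\bar z+G\bar x+G^2\bar y+G^3$ on a checker. For $t<\kappa$, impose
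$$|o_{t+1}-o_t|\le G^{4k}\beta_t,\qquad|o_{t+1}-G^{4\cdot2^t}o_t|\le G^{4k}(1-\beta_t).$$
These constraints multiply by $G^{4\cdot2^t}$ exactly when $\beta_t=1$, so $o_\kappa=G^{4i}o_0$. They can be satisfied for every address, because $o_t<G^{4\cdot2^t}$ by induction.

**Controller.** Take $m_0=G^{4k+1}$. The controller imposes $\sum_{\text{checkers}}g=T$ and
$$\sum_{\text{checkers}}o_\kappa=\sum_{\text{selectors}}o_\kappa+\sum_{i=0}^{k-1}G^{4i+3}. \tag{7}$$

**Correctness.** Neither side of (7) has a carry in base $G$. Thus (7) says that each address has exactly one checker, and that this checker's triple is the sum of the selectors' triples at that address. By Lemma 11, each checker has $\bar z=\lambda_j$ for some $j$, and hence $g=a_j$. So a placement gives a solution of $k$-SUM.

Conversely, let $j_0,\dots,j_{k-1}$ be a solution. Give address $i$ to one checker and to $\lambda_{j_i}\le\Gamma$ selectors with triple $(1,\xi_{j_i},\eta_{j_i})$. Leave the other selectors empty. The checkers' bounds hold because $\bar z,\bar y\le\bar x=\Gamma+\lambda_{j_i}\le2\Gamma$. The remaining variables are determined by the constraints, and all are at most $G^{4k}$. So every total is below $m_0$, and we obtain a placement.

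There are three classes and $O(\kappa+1)$ services and inequalities. Apply Lemma 10. For an absolute constant $C$, this gives a basic instance with at most $C(\kappa+1)$ services, constructed in time $O((kn\log 2W)^C)$. Only $v$ has nonzero variance.

**Part (a).** Perfect Code asks for $k$ vertices whose closed neighborhoods partition the vertex set of a graph. It is W[1]-hard [9]. Adding isolated vertices makes $k$ a power of two. Let $a_j$ be the sum of $(k+1)^i$ over the closed neighborhood of vertex $j$, and let $T$ be that sum over all vertices. This $k$-SUM instance is equivalent, since sums of $k$ terms have no carries.

**Part (b).** Under ETH there is $\delta>0$ such that Subset Sum with $r$ numbers of $O(r)$ bits has no $O(2^{\delta r})$ algorithm. This follows from sparsification [10] and the textbook reduction from 3-SAT.

Given $K$, take $\kappa=\lfloor K/C\rfloor-1$. Split the $r$ numbers into $k$ nearly equal groups, indexed by $0\le i<k$. For every subset sum $s$ of group $i$, list the number $s(k+1)^k+(k+1)^i$. Replace the target $T_0$ by $T_0(k+1)^k+\sum_i(k+1)^i$. This is an equivalent $k$-SUM instance with $n\le k2^{\lceil r/k\rceil}$. Apply the reduction, and pad to $K$ services with services of zero demand.

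For fixed $K$, an $O(L^{2^{cK}})$ algorithm would solve Subset Sum in time $O\big((r2^{r/k})^{C2^{cK}}\big)$. With $c=1/(2C)$, we have $C2^{cK}/k<\delta$ for all large $K$, a contradiction. ∎

### 6.4 Necessity of the Assumptions

**Proposition 13.** *Deciding whether a placement exists is NP-hard for a fixed number of services in each of the following cases.*

*(a) The machines have equal capacities but arbitrarily many different initial layouts.*

*(b) There are three identical empty machines, and the containers of one service are perfectly correlated, so that $U(x)=\mu\cdot x+\sqrt{b\cdot x+x_1^2}$.*

*Proof.* (a) Makespan minimization on uniformly related machines is NP-hard with six job types and binary multiplicities [11]. Its decision version asks whether the jobs fit into given integer capacities $c_i$. Put $V=\max_ic_i$. Preload machine $i$ with $V-c_i$ containers of a seventh service of deterministic size 1.

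(b) Given positive integers $a,a',c$, it is NP-hard to decide whether $ax_1^2+a't=c$ has a solution in positive integers [12]. Use a controller and two machines of capacity $c$. The first has variables $u$ (mean 1), $v$ (variance 1) and $t\ge1$. The second has the correlated variable $x_1\ge1$ and a variable $v'$ (variance 1). The controller imposes
$$u+x_1=c,\qquad v+v'=c^2,\qquad av+a't=c.$$
The two chance constraints become $v\le x_1^2$ and $x_1^2\le v$. So a placement exists exactly when the equation is solvable. Now apply Lemma 10. ∎

## 7 Related Work

**Stochastic bin packing.** Breitgand and Epstein [13] and Cohen et al. [2] give constant-factor approximations for Gaussian items. Li and Yuan [14] attain the optimal number of bins after relaxing both the capacity and the overflow probability. Martinovic and Selch [15] study exact formulations and bounds. The $K$-service model with initial layouts and the UCaC objective are those of Yan et al. [1].

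**Bin packing with few item types.** McCormick, Smallwood and Spieksma [16] solved the deterministic problem for two types, and Goemans and Rothvoss [3] solved it for any fixed number. Koana and Kumabe [4] proved fixed-parameter tractability, and Jansen, Ohnesorge and Schumacher [17] did so for convex costs. Our problem has a nonconvex pattern set and a concave cost. We use the structure theorem of [3] within each level. The parity step in Lemma 5 comes from Eisenbrand and Shmonin [18].

**Lower bounds.** Jansen, Ohnesorge and Pirotton [19] rule out time $L^{2^{o(K)}}$ for deterministic sizes under ETH. That bound is compatible with time $f(K)L^{O(1)}$, whereas Theorem 2 holds for any factor $f(K)$. Encoding an index with logarithmically many variables, and aggregating equations into one capacity constraint, are in the spirit of their reduction. Nguyen and Pak [20] earlier used continued fractions to encode many choices in few integer variables.

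**Reverse convex integer programming.** Reflection within cells of nearly constant slack goes back to Hayes and Larman [21], and such cells also appear in [3]. Section 5 applies this idea to curved constraints. Hildebrand and Göß [22] solve reverse convex integer programs in fixed dimension when the intersections of the boundaries are covered by hyperplanes. Lemma 7 is included so that this hypothesis is not needed for (5).

## 8 Conclusions

For every fixed number of services, the Gaussian SBPP on identical machines can be solved exactly in polynomial time, for both UCaC and the number of machines. UCaC matters even when only the number of machines is of interest, because its minimizers have the bounded structure that the algorithm searches.

Under ETH, the best possible exponent of $L$ lies between $2^{\Omega(K)}$ and $2^{O(K\log K)}$. The algorithm is therefore a complexity result and does not replace practical solvers. The remaining factor $\log K$ comes only from Theorem 3, and a bound of $2^{O(K)}$ on the number of levels would remove it.

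## Appendix A. Proof of Lemma 4

Put $r=2d+1$ and $q=3d$. Call an index $j$ *stable* on a nonempty set $S\subseteq T$ if
$$\max_Sy_j\le(1+1/q)\min_Sy_j.$$
Stability passes to nonempty subsets.

Choose the largest $t\in\{0,\dots,d\}$ for which some $S\subseteq T$ has at least $t$ stable indices and $|S|\ge4r(18d^3)^{d-t}$. The value $t=0$ qualifies, with $S=T$. Remove from $S$ the $r$ points with the smallest $w$ and the $r$ points with the largest $w$. The remaining set $M$ has $|M|\ge|S|/2$. For each index $j$ that is not stable on $S$, let $a_j$ maximize $y_j$ on $M$, and put $Y_j=y_j(a_j)$.

**Choice of $c$.** We claim that some $c\in M$ satisfies $y_j(c)\le Y_j/q$ for every unstable $j$.

Otherwise $t<d$, and every point of $M$ has $y_j\in(Y_j/q,Y_j]$ for some unstable $j$. Cover this range by the intervals $[iY_j/q^2,(i+1)Y_j/q^2]$ with $q\le i<q^2$. The endpoints of each have ratio at most $1+1/q$. At least $|M|/(dq^2)\ge|S|/(18d^3)$ points share the same $j$ and the same interval. They form a set with at least $t+1$ stable indices, contrary to the choice of $t$.

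**Choice of $A$.** Put $\rho=\max_{a\in M}|\delta_a|$. Negating $w$ while keeping the $y_j$ changes neither $M$ nor the conclusions. So we may assume $\max_{a\in M}\delta_a=\rho$. Let $A$ consist of the points $a_j$ and the $r$ points of $S$ with the largest $w$. Then $|A|\le d+r=q+1$.

**Proof of (2).** For unstable $j$,
$$\sum_{a\in A}y_j(a)\ge Y_j\ge q\,y_j(c)\ge(|A|-1)y_j(c).$$
For stable $j$,
$$\sum_{a\in A}y_j(a)\ge|A|\,\frac q{q+1}\,y_j(c)\ge(|A|-1)y_j(c).$$

**Proof of (3).** Let $\pi$ be the sum of the positive $\delta_a$ over $A$, and let $-\nu$ be the sum of the negative ones. Only the points $a_j$ can have negative $\delta_a$, so $\nu\le d\rho$. The $r$ largest points have $\delta_a>\rho$. Hence $\pi>0$, and $\pi-\delta_a>2d\rho$ whenever $\delta_a>0$. Dropping the products of two negative terms gives
$$\Big(\sum_a\delta_a\Big)^2-\sum_a\delta_a^2\ \ge\sum_{\delta_a>0}\delta_a(\pi-\delta_a)-2\pi\nu\ >\ 2d\rho\pi-2d\rho\pi=0.\qquad∎$$

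## Appendix B. Proof of Lemma 6

Start with $A=\mathbb R^n$. At each step, identify $A$ with $\mathbb R^k$ and its integer points with $\mathbb Z^k$. If $Z\cap A$ is empty, which (T2) decides, discard $A$. Otherwise, for $j\in[k]$, consider the convex set
$$Y_j=\{c\in\mathbb R^k:\ c_j\ge1,\ \ c\cdot(x-x')\le3\omega(n)\text{ for all }x,x'\in Z\cap A\}.$$
Use (T2) to search each $Y_j$ for an integer point. If there is none, then $Z$ is wide in $A$, because $c$ and $-c$ give the same width. In that case, list $A$.

If an integer point $c$ is found, compute $t_0=\lceil\min_{Z\cap A}c\cdot x\rceil$ by binary search with (T2). All integer points of $Z\cap A$ lie on the hyperplanes $c\cdot x=t$ with integer $t\in[t_0,t_0+3\omega(n)]$. Recurse on those hyperplanes that contain integer points. The extended Euclidean algorithm supplies their lattice coordinates.

The recursion has depth at most $n$ and at most $(3\omega(n)+1)^n$ leaves. Each step multiplies the bit length by at most $f(n,r)$. The total time is therefore $f(n,r)l^{O(1)}$. ∎

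## Appendix C. Proof of Lemma 10

Assume $N\ge1$. We first express the classes by equations common to all machines.

1. For each class, add a service with count $t_h$ and demand $N_h$. Require $\sum_ht_h=1$.

2. For each inequality $a\cdot x\le c$ of class $h$, choose an integer $G_0\ge\max_{0\le x\le m}a\cdot x$. Add a service with count $\sigma$, and require
$$a\cdot x+\sigma+(G_0-c)t_h=G_0.$$
Its demand is $NG_0-(G_0-c)N_h-a\cdot m$. If this is negative, the original instance has no placement, and we output any infeasible instance.

3. Let $G_1$ be the sum of all demands so far. Add a filler service with demand $(N-1)G_1$. Require that the machine holds exactly $G_1$ containers.

Write these equations as $E_i\cdot\hat x=e_i$ for $i\in[r]$, with the filler equation last. The new demand $\hat m$ satisfies $E_i\cdot\hat m=Ne_i$.

Every original placement extends to nonnegative vectors $\hat x$ that satisfy the equations and sum to $\hat m$. Conversely, a nonnegative integer solution of the equations has exactly one $t_h=1$, and then $x\in P_h$.

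We now enforce the equations through the capacity. Choose an integer $\Delta\ge1$ that bounds the absolute values of all entries of the $E_i$, and of $E_i\cdot\hat x-e_i$ for $0\le\hat x\le\hat m$. Put
$$\gamma=\sum_i(\Delta+1)^iE_i,\qquad\gamma_0=\sum_i(\Delta+1)^ie_i.$$
In such a sum, the highest nonzero term outweighs all lower terms together. Hence $\gamma>0$, since $E_r$ is the all-ones vector. For the same reason, an integer vector $0\le\hat x\le\hat m$ satisfies $\gamma\cdot\hat x=\gamma_0$ exactly when it satisfies all the equations.

Let $V^*=\max_hV_h$. Use $N$ machines of capacity $(V^*+1)\gamma_0+V^*$. Choose the means so that a pattern $\hat x$ has UCaC
$$(V^*+1)\,\gamma\cdot\hat x+\sum_h(V^*-V_h)t_h+U(x).$$
The last two terms are nonnegative, so every feasible pattern has $\gamma\cdot\hat x\le\gamma_0$. Since $\gamma\cdot\hat m=N\gamma_0$, equality holds on every machine of a placement.

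Thus every machine satisfies the equations. Exactly $N_h$ machines have $t_h=1$, and on these the chance constraint reads $U(x)\le V_h$. The two instances are therefore equivalent. The argument used only the nonnegativity of the square-root term. ∎
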